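# The Optimal Generalization Bound under Multi-Task Uniform Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant, the best high-probability generalization bound implied by the multi-task uniform stability of Zhang (2015). For $m$ tasks with $n$ examples each, losses in $[0,M]$, stability coefficient $\tau$ and failure probability $e^{-p}$ with $p\ge3$, the worst-case generalization gap, summed over the tasks, has order
$$\min\Big\{mM,\ \tau+\min\big(\tau p,\sqrt{M\tau p}\big)+M\sqrt{mp/n}\Big\}.$$
Thus the term $\tau p$, recently shown to be optimal for one task, is not optimal for many tasks. Our main tool is a decorrelation inequality for training sets that slide continuously along independent data streams. It yields a sub-Gaussian bound that also allows unequal sample sizes. We prove matching lower bounds and apply the result to regularized multi-task algorithms.

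## Introduction

A multi-task algorithm fits several predictors together, so each predictor may depend on the data of every task. Algorithmic stability (Bousquet and Elisseeff 2002) handles such dependence without measuring the size of a hypothesis class. Zhang (2015) assigns an algorithm the stability coefficient $\tau$ if deleting one example from every task changes the total loss by at most $\tau$. Write $\Delta=R-R_{emp}$ for the generalization gap summed over the tasks, and $p=\ln(1/\delta)$. Zhang's main theorem states that, with probability at least $1-\delta$,
$$\Delta\le 2\tau+(4n\tau+mM)\sqrt{p/(2n)}.\tag{1}$$

The single-task theory has since advanced considerably. After work of Feldman and Vondrák (2018; 2019) and Bousquet, Klochkov, and Zhivotovskiy (2020), Nguyen-Cung and Nguyen (2026a) obtained the rate $\tau p+M\sqrt{p/n}$ for $m=1$. Capped at $M$, this rate is optimal (Dewasurendra 2026; Nguyen-Cung and Nguyen 2026b). These results apply to $m$ tasks if we treat a *column*, made of one example from each task, as a single observation. A short calculation, included below, then gives
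$$\Delta=O\big(\tau p+M\sqrt{mp/n}\big).\tag{2}$$
We take (2) as the bound to beat. For common regularized algorithms the available coefficient $\tau$ is proportional to $m$. The per-task cost $\tau p/m$ of high confidence then does not decrease as tasks are added.

In this paper we show that it should decrease. Under the assumptions of (1), we prove
$$\Delta=O\big(\tau+\sqrt{M\tau p}+M\sqrt{mp/n}\big).\tag{3}$$
The middle term involves the range $M$ of *one* task, although the total loss has range $mM$ and the tasks may be coupled in any stable way. For example, let $M=1$, $m=n$ and $\tau=p=\sqrt n$. Then (1) and (2) give nothing beyond the trivial bound $n$, whereas (3) gives $O(\sqrt n)$. We also prove that the smallest of (2), (3) and $mM$ is optimal for all $m,n,\tau,M$ and $p\ge3$. A further bound keeps the exact leading term $2\tau$ and is never larger than (1).

## Stability and Sliding Windows

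This section fixes the notation and proves our main tool.

Task $i$ has a distribution $\mathcal D_i$ on an example space $\mathcal Z_i$, and a sample $\mathcal S_i=(z^i_1,\dots,z^i_{n_i})$ from $\mathcal D_i$. All examples are independent, and $\mathcal S=(\mathcal S_1,\dots,\mathcal S_m)$. For an index vector $\mathcal I$, the *reduced* sample $\mathcal S^{\setminus\mathcal I}$ omits example $\mathcal I_i$ of task $i$, for every $i$.

Let $\ell_i(\mathcal S,z)$ be the loss at $z$ of the predictor learned for task $i$. We assume throughout that the algorithm is deterministic, measurable and invariant under reordering each $\mathcal S_i$, and that $0\le\ell_i\le M$ on full and reduced samples, with $M>0$. Define
$$\phi_i(\mathcal S,z)=\mathbb E_{z'\sim\mathcal D_i}\ell_i(\mathcal S,z')-\ell_i(\mathcal S,z),\qquad \Delta_i=\frac1{n_i}\sum_{j=1}^{n_i}\phi_i(\mathcal S,z^i_j).$$
Then $\Delta=R-R_{emp}=\sum_i\Delta_i$.

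**Definition 1 (Zhang 2015).** *An algorithm has multi-task uniform stability $\tau$ if, for all $\mathcal S$, $\mathcal I$ and $z_i\in\mathcal Z_i$,*
$$\Big|\sum_{i=1}^m\big(\ell_i(\mathcal S,z_i)-\ell_i(\mathcal S^{\setminus\mathcal I},z_i)\big)\Big|\le\tau.$$

For a tuple $f=(f_1,\dots,f_m)$ of functions $f_i:\mathcal Z_i\to\mathbb R$, put $\operatorname{osc}f_i=\sup f_i-\inf f_i$ and
$$|f|_1=\sum_i\operatorname{osc}f_i,\qquad |f|_2^2=\sum_i(\operatorname{osc}f_i)^2.$$
If $f_i$ has mean zero, then $\sup|f_i|\le\operatorname{osc}f_i$. We write $\phi(\mathcal S)$ for the tuple $(\phi_i(\mathcal S,\cdot))_i$. Its components have mean zero and oscillation at most $M$.

**Lemma 1.** *Under Definition 1, $|\phi(\mathcal S)-\phi(\mathcal S^{\setminus\mathcal I})|_1\le2\tau$. If $\mathcal S,\mathcal S'$ are both full or both reduced, and differ up to order by at most $r$ replacements in each task, then $|\phi(\mathcal S)-\phi(\mathcal S')|_1\le4\tau r$.*

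*Proof.* The variables $z_i$ vary separately, so $|f|_1$ is the oscillation of $\sum_if_i(z_i)$. Centering does not change oscillations, and the first claim follows. For $r=1$, two full samples have a common reduction, and two reduced samples are reductions of a common full sample. The triangle inequality gives the second claim for $r=1$, and then for every $r$. ∎

Stability limits the effect of changing all tasks at once. Our analysis needs the *sum* of the effects of changing them one at a time, which for a function on a lattice can be $m$ times larger. There is no such loss on $\mathbb R^m$: a function that is $L$-Lipschitz for $\|\cdot\|_\infty$ has a gradient of $\ell_1$ norm at most $L$. We therefore let the training set move continuously.

Let $Z=(Z_{i,t})_{1\le i\le m,\,t\in\mathbb Z}$ have independent entries $Z_{i,t}\sim\mathcal D_i$. The shift $T_i$ is defined by $(T_iZ)_{i,t}=Z_{i,t+1}$, with the other rows unchanged. Let $e_i$ be the $i$th unit vector.

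**Definition 2.** *A bounded measurable function $F(s)=F(s,Z)$, $s\in\mathbb R^m$, is a window field with constant $L$ if the following hold for every $i$.*

*(a) $F(s+e_i,Z)=F(s,T_iZ)$.*

*(b) For $s\in[0,1]^m$, $F(s)$ is symmetric in $Z_{i,2},\dots,Z_{i,n_i}$. It does not depend on $Z_{i,n_i+1}$ when $s_i=0$, nor on $Z_{i,1}$ when $s_i=1$.*

*(c) $|F(s)-F(s')|\le L\|s-s'\|_\infty$ for all $s,s'$.*

**Theorem 1 (Decorrelation Inequality).** *Let $F$ be a window field with constant $L$, let $U$ be uniform on $[0,1]^m$ and independent of $Z$, and let $\lambda\ge0$. There are numbers $B_i\ge0$ with*
$$\sum_{i=1}^mB_i\le\lambda L\,\mathbb Ee^{\lambda F(U)}$$
*and the following property. If $|h(U,Z)|\le M$, and $h$ has mean zero in $Z_{i,t}$ when all other variables are fixed, then*
$$\mathbb E\big[he^{\lambda F(U)}\big]\le\begin{cases}MB_i,&t\in\{1,n_i+1\},\\2MB_i,&2\le t\le n_i.\end{cases}$$

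*Proof.* Put $Q=e^{\lambda F}$ and $B_i=\mathbb E|\partial_iQ(U)|$. By (c) and Rademacher's theorem, $F$ is differentiable at almost every $s$, with $\sum_i|\partial_iF|\le L$. This gives the bound on $\sum_iB_i$.

Fix $i$, and let $U^{[v]}$ be $U$ with its $i$th coordinate set to $v$. Since $Q$ is Lipschitz in $s$, for $v\in\{0,1\}$ we have
$$\mathbb E|Q(U)-Q(U^{[v]})|\le\mathbb E\int_0^1|\partial_iQ(U^{[u]})|\,du=B_i.$$
For $v=2$ we integrate over $[0,2]$. By (a) and the shift invariance of the law of $Z$, the resulting bound is $2B_i$.

By (b), $Q(U^{[0]})$ does not depend on $Z_{i,n_i+1}$, and $Q(U^{[1]})$ does not depend on $Z_{i,1}$. Consequently $Q(U^{[2]},Z)=Q(U^{[1]},T_iZ)$ does not depend on $Z_{i,2}$. For $(t,v)=(n_i+1,0)$, $(1,1)$ or $(2,2)$, we thus have $\mathbb E[hQ(U^{[v]})]=0$, and
$$\mathbb E[hQ(U)]\le M\,\mathbb E|Q(U)-Q(U^{[v]})|.$$
Finally, let $2<t\le n_i$. Exchanging $Z_{i,t}$ and $Z_{i,2}$ preserves both $Q(U)$ and the law of $Z$, so this case reduces to $t=2$. ∎

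**Remark 1.** Austin (2016) uses the $\ell_1$ gradient bound to study Lipschitz functions on $\ell_\infty$ products of continuous spaces. The sliding window makes it available on arbitrary example spaces.

## Generalization Bounds for General Multi-Task Algorithms

We first prove the new upper bound, then establish its optimality, and finally consider the leading constant.

### A Sub-Gaussian Bound

Set $\nu=\sum_i1/n_i$ and $\rho=\max_i n_i/(n_i-\frac12)$. Note that $\rho\le2$, and that $\rho\to1$ as the sample sizes grow.

**Theorem 2.** *Suppose that the algorithm has multi-task uniform stability $\tau$. For all $n_1,\dots,n_m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R\le R_{emp}+\rho\Big(10\tau+2\sqrt{M(8\tau+M\nu)\ln(1/\delta)}\Big).\tag{4}$$

*Proof.* **Step 1: a window field.** For $k\in\mathbb Z^m$, let $\mathcal S(k)$ be the training set whose $i$th task consists of $Z_{i,k_i+1},\dots,Z_{i,k_i+n_i}$. We identify $\mathcal S$ with $\mathcal S(0)$. Put $a_i=1/(\rho(n_i-\frac12))\le1/n_i$, and for $s\in\mathbb R^m$ define
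$$G(k,s)=\sum_{i=1}^ma_i\int_{s_i}^{s_i+n_i}\phi_i\big(\mathcal S(k),Z_{i,\lceil u\rceil}\big)\,du.$$
Then $|G|\le mM$, and
$$|G(k,s)-G(k',s)|\le4\tau\|k-k'\|_\infty,\qquad |G(k,s)-G(k,s')|\le M\nu\|s-s'\|_\infty.\tag{5}$$
The first inequality follows from Lemma 1. For the second, the derivative of the $i$th integral in $s_i$ is almost everywhere a difference of two values of $\phi_i(\mathcal S(k),\cdot)$, so its absolute value is at most $M$.

Adapting the extension formula of McShane (1934), set
$$F(s)=\sup_{k\in\mathbb Z^m}\Big\{G(k,s)-8\tau\big(\|k-s\|_\infty-\tfrac12\big)_+\Big\}.$$
Choose $k^0\in\mathbb Z^m$ with $\|k^0-s\|_\infty\le\frac12$. Its penalty is zero, so $|F|\le mM$. Property (a) follows from $G(k+e_i,s+e_i,Z)=G(k,s,T_iZ)$. By (5), property (c) holds with $L=8\tau+M\nu$.

To check (b), suppose that $\|k-s\|_\infty\ge1$. Then $r=\|k-k^0\|_\infty$ is a positive integer, and
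$$\|k-s\|_\infty-\tfrac12\ge\max(\tfrac12,r-1)\ge r/2.$$
The penalty of $k$ is thus at least $4\tau r\ge G(k,s)-G(k^0,s)$, so $k$ does no better than $k^0$. Hence the supremum can be restricted to $\|k-s\|_\infty<1$.

Now let $s\in[0,1]^m$. The remaining vectors $k$ lie in $\{0,1\}^m$, and they satisfy $k_i=s_i$ whenever $s_i\in\{0,1\}$. Moreover,
$$G(k,s)=\sum_ia_i\sum_{t=1}^{n_i+1}w_{i,t}(s)\,\phi_i(\mathcal S(k),Z_{i,t}),\tag{6}$$
where $w_{i,1}=1-s_i$, $w_{i,n_i+1}=s_i$, and all other weights equal $1$. Both windows $k_i=0$ and $k_i=1$ contain $Z_{i,2},\dots,Z_{i,n_i}$, which gives the symmetry in (b). When $s_i=0$, the example $Z_{i,n_i+1}$ is outside the window and has weight zero. The same holds for $Z_{i,1}$ when $s_i=1$. So $F$ is a window field.

Using (5) for the upper bound and the candidate $k=0$ for the lower bound, we also obtain
$$|F(s)-G(0,s)|\le4\tau\qquad(s\in[0,1]^m).\tag{7}$$

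**Step 2: a differential inequality.** For $t\le n_i$, let $h_{i,t}$ be the average of $\phi_i(\mathcal S^{\setminus\mathcal I},Z_{i,t})$ over all $\mathcal I$ with $\mathcal I_i=t$. Put $h_{i,n_i+1}=\phi_i(\mathcal S,Z_{i,n_i+1})$. Every $h_{i,t}$ is bounded in absolute value by $M$ and has mean zero in $Z_{i,t}$. For a uniformly random $\mathcal I$, Lemma 1 gives
$$\sum_i\frac1{n_i}\sum_{t=1}^{n_i}|\phi_i(\mathcal S,Z_{i,t})-h_{i,t}|\le\mathbb E_{\mathcal I}|\phi(\mathcal S)-\phi(\mathcal S^{\setminus\mathcal I})|_1\le2\tau.$$
Together with (6) and (7), this yields
$$F(U)\le6\tau+\sum_ia_i\sum_{t=1}^{n_i+1}w_{i,t}(U)h_{i,t}.$$
Let $\Phi(\lambda)=\mathbb Ee^{\lambda F(U)}$ for $\lambda\ge0$. Multiply by $e^{\lambda F(U)}$, take expectations, and apply Theorem 1 to each $w_{i,t}(U)h_{i,t}$:
$$\Phi'(\lambda)\le6\tau\Phi(\lambda)+\sum_ia_i\big(2+2(n_i-1)\big)MB_i\le(6\tau+2ML\lambda)\Phi(\lambda).$$
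Since $\Phi(0)=1$, it follows that $\Phi(\lambda)\le\exp(6\tau\lambda+ML\lambda^2)$.

**Step 3: return to the gap.** Let $\mathcal G$ be the $\sigma$-field of events determined by $\mathcal S$ that are invariant under permutations within tasks. The conditional mean of $\phi_i(\mathcal S,Z_{i,t})$ given $\mathcal G$ is $\Delta_i$ for $t\le n_i$, and zero for $t=n_i+1$. By (6),
$$\mathbb E[G(0,U)\mid\mathcal G]=\sum_ia_i(n_i-\tfrac12)\Delta_i=\Delta/\rho.$$
Jensen's inequality and (7) give
$$\mathbb Ee^{\lambda\Delta/\rho}\le e^{4\tau\lambda}\Phi(\lambda)\le\exp(10\tau\lambda+ML\lambda^2).$$
Markov's inequality with $\lambda=\sqrt{\ln(1/\delta)/(ML)}$ proves (4). ∎

**Remark 2.** For equal sample sizes, $\nu=m/n$, and (4) gives (3). Replacing $\ell_i$ by $M-\ell_i$ gives the same bound for $R_{emp}-R$.

**Remark 3.** For $m=1$, the order of (4) is due to Feldman and Vondrák (2018). Step 2 is related to their exponential weighting argument and to the method of Chatterjee (2007). Applied to columns, their theorem has the stability term $\sqrt{mM\tau p}$, which is never below $\min(mM,\tau p)$. Theorem 1 is what removes the factor $\sqrt m$.

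### The Optimal Rate

From now on all $n_i$ equal $n$. Define
$$\Psi=\min\Big\{mM,\ \tau+\min\big(\tau p,\sqrt{M\tau p}\big)+M\sqrt{mp/n}\Big\}.$$

**Theorem 3.** *Let $m,n\ge1$, $\tau,M>0$ and $p\ge3$.*

*(i) Every algorithm with multi-task uniform stability $\tau$ satisfies $\Pr(\Delta>350\Psi)\le e^{-p}$.*

*(ii) There are distributions and an algorithm with multi-task uniform stability $\tau$ and losses in $[0,M]$ for which $\Pr(\Delta\ge\Psi/31)>e^{-p}$.*

For (i) we combine Theorem 2 with (2). The latter rests on the following result of Nguyen-Cung and Nguyen (2026a, Theorem 1). Let $X_1,\dots,X_n$ be independent, and let $X_{-j}$ denote all of them except $X_j$. Suppose that $g_1(X),\dots,g_n(X)$ satisfy $\mathbb E[g_j\mid X_j]=\mathbb E[g_j\mid X_{-j}]=0$, and that changing any one coordinate other than $X_j$ changes $g_j$ by at most $\beta$. Then
$$\Big\|\sum_jg_j\Big\|_{L_r}\le16rn\beta\qquad(r\ge2).\tag{8}$$

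*Proof of Theorem 3(i).* Let $X_j=(z_j^1,\dots,z_j^m)$ be the $j$th column, and let $\mathcal S^{\setminus j}$ omit it. For a tuple $f$, write $f[X_j]=\sum_if_i(z_j^i)$. By Lemma 1,
$$|\Delta-D|\le2\tau,\qquad\text{where }D=\frac1n\sum_{j=1}^n\phi(\mathcal S^{\setminus j})[X_j].\tag{9}$$
Let $\bar\phi=\mathbb E\phi(\mathcal S^{\setminus j})$, which does not depend on $j$. The functions $g_j=(\phi(\mathcal S^{\setminus j})-\bar\phi)[X_j]$ satisfy the hypotheses of (8) with $\beta=4\tau$. By Markov's inequality with $r=p+1$, their average exceeds $64e(p+1)\tau$ with probability at most $e^{-p-1}$.

The remainder $\frac1n\sum_j\bar\phi[X_j]$ is a sum of $mn$ independent centered variables, each with range at most $M/n$. By Hoeffding's inequality, it exceeds $M\sqrt{m(p+1)/(2n)}$ with probability at most $e^{-p-1}$. Since $p+1\le2p$, with probability at least $1-e^{-p}$ we have
$$\Delta\le350\tau p+M\sqrt{mp/n}.$$
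This is (2). Use it when $\tau p\le M$, and use Theorem 2 otherwise. Since $\Delta\le mM$ always, (i) follows. ∎

For (ii) we need a single-task building block. The idea of using ramps and a maximum to isolate one extreme feature is due to Dewasurendra (2026). We prove a version for stability under deletion.

**Lemma 2.** *For integers $n,q\ge1$ and $\theta>0$, there is a single-task problem and a symmetric algorithm with stability $\theta$ and losses in $[0,\theta q]$ whose gap is at least $\theta q/4$ with probability at least $4^{-q}$.*

*Proof.* Let $Y\sim\operatorname{Bin}(n,\frac12)$ and $t_0=\lfloor n/4\rfloor$. Put $\pi_0=\Pr(Y\le t_0)$ and $\pi_1=\Pr(Y\le t_0+q-1)$. For $t\ge t_0$ we have $(n-t)/(t+1)\le3$, so $\Pr(Y=t+1)\le3\Pr(Y=t)$. Hence $\pi_1\le4^{q-1}\pi_0$.

Let examples be uniform on $\{0,1\}^d$, where $d=\lceil1/(2\pi_1)\rceil$. Let $N_j$ count the training examples whose $j$th feature is $1$, and define
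$$\ell(\mathcal S,z)=\theta\max_{j\le d}\Big(z_j\min\{q,(t_0+q-N_j)_+\}\Big).$$
This is the absolute loss, against the label $0$, of the predictor on the right-hand side. A deletion changes each $N_j$ by at most one, so the stability is $\theta$.

Consider the event that some $N_j$ is at most $t_0$ and all the other counts are at least $t_0+q$. The counts are independent and $(d-1)\pi_1\le\frac12$, so its probability is
$$d\pi_0(1-\pi_1)^{d-1}\ge\frac{\pi_0}{4\pi_1}\ge4^{-q}.$$
On this event $\ell(\mathcal S,z)=\theta qz_j$. The risk is $\theta q/2$, and the empirical loss is at most $\theta q/4$. ∎

*Proof of Theorem 3(ii).* We have $\Psi\le\Psi_1+\Psi_2+\Psi_3$, where
$$\Psi_1=\min(mM,\tau),\quad\Psi_2=\min(mM,M\sqrt{mp/n}),\quad\Psi_3=\min(mM,\tau p,\sqrt{M\tau p}).$$
We attain the gaps $\Psi_1$, $\Psi_2/14$ and $\Psi_3/16$ by three constructions, each with probability greater than $e^{-p}$. The largest of these gaps is at least $\Psi/31$.

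*First construction.* Take atomless distributions and $\ell_i(\mathcal S,z)=(\Psi_1/m)\mathbf 1[z\notin\mathcal S_i]$. The stability is at most $\tau$, and $\Delta=\Psi_1$.

*Second construction.* Let the examples be uniform signs and $\ell_i(\mathcal S,z)=M(1-z)/2$. The stability is zero, and $\Delta$ is $M/(2n)$ times a sum of $N=mn$ signs. Partition the signs into $r=\min(N,\lfloor p/3\rfloor)$ blocks, each of size at least $N/(2r)$.

A sum of $b$ signs has second moment $b$ and fourth moment at most $3b^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt b/2$ with probability at least $3/32>e^{-3}$. With probability greater than $e^{-p}$ this happens in every block. Since $r\ge\min(N,p)/6$, we then have
$$\Delta\ge\frac M{2n}\sqrt{Nr/8}\ge\Psi_2/14.$$

*Third construction.* If $\tau>Mp/2$, then $\Psi_3\le\sqrt2\,\Psi_1$, and the first construction suffices. Otherwise $x=\sqrt{\tau p/(2M)}$ is at most $p/2$. Set
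$$k=\lfloor\min\{m,\max(1,x)\}\rfloor,\qquad q=\lfloor p/(2k)\rfloor\ge1,\qquad\theta=\min(\tau/k,M/q).$$
Use Lemma 2 independently on $k$ tasks, and give the other tasks zero loss. The losses lie in $[0,M]$, and the stability is at most $k\theta\le\tau$. With probability at least $4^{-kq}\ge2^{-p}$,
$$\Delta\ge k\theta q/4=\tfrac14\min(\tau q,kM).$$
Finally, $\lfloor y\rfloor\ge y/2$ for $y\ge1$, so
$$kM\ge\tfrac12\min\big(mM,\sqrt{M\tau p/2}\big),\qquad\tau q\ge\frac{\tau p}{4\max(1,x)}=\tfrac14\min\big(\tau p,\sqrt{2M\tau p}\big).$$
Both quantities are at least $\Psi_3/4$. ∎

**Remark 4.** The third construction explains the change of rate at $\tau p=M$. One task contributes at most $M$ to the gap, so a larger gap needs $k>1$ tasks. These share both the stability budget $\tau$ and the probability budget $p$. Their total gap has order $\min(kM,\tau p/k)$, which is at most $\sqrt{M\tau p}$. Theorem 2 shows that coupling the tasks cannot improve on these constructions by more than a constant factor.

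### Keeping the Leading Constant

Theorem 2 has a larger coefficient of $\tau$ than (1). We can retain the coefficient $2$ at the cost of a logarithm in the deviation term.

**Theorem 4.** *Under multi-task uniform stability $\tau$, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R\le R_{emp}+2\tau+\Big(M\sqrt{m/n}+4\min\Big\{\tau\sqrt n,\sqrt{M\tau\lceil\log_2n\rceil}\Big\}\Big)\sqrt{\frac{\ln(1/\delta)}2}.$$

The proof combines the permutation averaging of Hoeffding (1963) with a dyadic decomposition in the spirit of Bousquet, Klochkov, and Zhivotovskiy (2020).

*Proof.* Fix a column $x^*$. For $1\le r\le n$, let $A_r$ be $\phi$ of the reduced sample consisting of $X_1,\dots,X_{n-r}$ and $r-1$ copies of $x^*$. Then $A_1=\phi(\mathcal S^{\setminus n})$, and $A_n$ is deterministic.

Suppose that $A_1=\sum_{r=1}^nb_r$, where $b_r$ is a tuple of centered functions determined by $X_1,\dots,X_{n-r}$, and $|b_r|_2\le v_r$ for constants $v_r$. Put $Y=\sum_rb_r[X_{n-r+1}]$. The entries of each column are independent, so successive conditional applications of Hoeffding's lemma give
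$$\mathbb Ee^{\lambda Y}\le\exp(\lambda^2\|v\|_2^2/8).$$
The variables $b_r[X_{n-r+1}]$ and $b_r[X_n]$ have the same average over all permutations of the columns. Hence the average of $Y$ equals that of $A_1[X_n]$, which is the variable $D$ in (9). By Jensen's and Markov's inequalities, $D\le\|v\|_2\sqrt{\ln(1/\delta)/2}$ with probability at least $1-\delta$.

Take $b_r=A_n/n+d_r$ with $\sum_rd_r=A_1-A_n$. By the triangle inequality, the terms $A_n/n$ contribute at most $M\sqrt{m/n}$ to $\|v\|_2$. We have two choices for the $d_r$.

The first is $d_r=A_r-A_{r+1}$ for $r<n$, and $d_n=0$. By Lemma 1, it contributes at most $4\tau\sqrt n$.

For the second, put $E_j=A_{2^j}-A_{\min(2^{j+1},n)}$ for $0\le j<\lceil\log_2n\rceil$. By Lemma 1,
$$|E_j|_2^2\le2M|E_j|_1\le8M\tau2^j.$$
Divide $E_j$ equally among the $d_r$ with $2^{j-1}<r\le2^j$, and set the remaining $d_r$ to zero. This is allowed because $E_j$ depends only on $X_1,\dots,X_{n-2^j}$. The ranges of $r$ are disjoint, and the $j$th contains at least $2^{j-1}$ integers. Each $j$ therefore adds at most $16M\tau$ to the sum of squares, for a total contribution of $4\sqrt{M\tau\lceil\log_2n\rceil}$. Taking the better choice and using (9) completes the proof. ∎

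**Remark 5.** Theorem 4 is at least as strong as (1) for all parameters, and strictly stronger when $m>1$. For fixed $n$, $M$, $\delta$ and $\tau/m$, it gives $\Delta/m\le2\tau/m+O(m^{-1/2})$. The coefficient $2$ is optimal. Indeed, for $\tau\le mM/2$ and atomless distributions, take the loss $\tau/m$ on reduced samples and $(2\tau/m)\mathbf 1[z\notin\mathcal S_i]$ on full samples. Definition 1 holds, and $\Delta=2\tau$.

## Applications to Regularized Multi-Task Algorithms

We now specialize Theorem 2 to linear predictors $\mathbf W=(\mathbf w_1,\dots,\mathbf w_m)$ that minimize
$$H(\mathbf W)=\frac1n\sum_{i=1}^m\sum_{j=1}^nc(\mathbf w_i^T\mathbf x_j^i,y_j^i)+g(\mathbf W).$$
Assume that $\|\mathbf x\|_2\le\kappa$, and that $c\ge0$ is convex and $\sigma$-Lipschitz in its first argument. On a reduced sample we drop the corresponding terms and keep the factor $1/n$. Risks are measured with the loss $\min(c,M)$, which is $c$ itself if the learned predictors have cost at most $M$.

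**Theorem 5.** *If $g$ is $\mu$-strongly convex in the Frobenius norm, then with probability at least $1-\delta$,*
$$\frac{R-R_{emp}}m\le\rho\left(\frac{10\sigma^2\kappa^2}{\mu n}+2\sqrt{\frac{M(M+8\sigma^2\kappa^2/\mu)\ln(1/\delta)}{mn}}\right).$$

*Proof.* The stability estimate is the standard one (Bousquet and Elisseeff 2002; Zhang 2015). Let $H'$ be a reduced objective, and let $\mathbf W,\mathbf W'$ minimize $H,H'$. Adding the two strong convexity inequalities gives
$$\mu\|\mathbf W-\mathbf W'\|_F^2\le(H-H')(\mathbf W')-(H-H')(\mathbf W)\le\frac{\sigma\kappa\sqrt m}n\|\mathbf W-\mathbf W'\|_F.$$
The total loss changes by at most $\sigma\kappa\sqrt m\|\mathbf W-\mathbf W'\|_F$. Definition 1 thus holds with $\tau=m\sigma^2\kappa^2/(\mu n)$, and Theorem 2 applies. ∎

The theorem covers the three families studied by Zhang (2015).

**Task covariance.** For $g=\operatorname{tr}(\mathbf W\boldsymbol\Omega^{-1}\mathbf W^T)$ with $\boldsymbol\Omega$ positive definite, take $\mu=2/\lambda_{\max}(\boldsymbol\Omega)$.

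**Trace norm.** For a trace norm or squared trace norm penalty plus $\frac\beta2\|\mathbf W\|_F^2$ with $\beta>0$, take $\mu=\beta$.

**Composite sparse norms.** Let $g(\mathbf W)$ be the minimum of $\alpha\|\mathbf L\|_*+\beta\|\mathbf S\|_1+\frac\gamma2(\|\mathbf L\|_F^2+\|\mathbf S\|_F^2)$ over $\mathbf L+\mathbf S=\mathbf W$, with $\gamma>0$. The quadratic part equals $\frac\gamma4\|\mathbf W\|_F^2+\frac\gamma4\|\mathbf L-\mathbf S\|_F^2$. Partial minimization preserves convexity, so we may take $\mu=\gamma/2$.

**Remark 6.** With the same $\tau$, bound (1) has the per-task deviation term $(M+4\sigma^2\kappa^2/\mu)\sqrt{p/(2n)}$, and (2) contains $\sigma^2\kappa^2p/(\mu n)$. For fixed $M$ and $\mu$, neither decreases with $m$. In Theorem 5, the whole confidence term decays as $m^{-1/2}$.

## Related Works

Our setting is that of Zhang (2015). The closest quantitative results are the single-task bounds of Feldman and Vondrák (2018) and Nguyen-Cung and Nguyen (2026a; 2026b). The last paper also gives variance-sensitive and Hilbert-valued bounds, whose stability terms remain linear in $p$. We use (8) only for the range $\tau p\le M$ of Theorem 3(i); Theorems 2 and 4 do not depend on it.

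For one task, Liu and Lu (2020) prove lower bounds at constant confidence. Dewasurendra (2026) and Nguyen-Cung and Nguyen (2026b) prove them at high confidence. These results show that (3) cannot follow from treating the total loss as an arbitrary stable loss on columns.

Stability has also been used to analyze meta-learning (Maurer 2005) and shared parameters in multi-task learning (Liu et al. 2017). Those works assume a distribution over tasks or a common feature structure. Our bounds require neither.

## Conclusion

We have determined the worst-case generalization gap under multi-task uniform stability, up to a universal factor, for equal sample sizes and all $\delta\le e^{-3}$. The new upper bound, which also holds for unequal sample sizes, shows that the single-task term $\tau\ln(1/\delta)$ is needed only up to the loss range of one task.

We have not determined the exact rate for unequal sample sizes. We also leave open whether the logarithm in Theorem 4 can be removed while keeping the leading term $2\tau$.
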